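# One Normal Variable Suffices for the Private Kernel Market

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short, self-contained proof of the privacy and accuracy theorem for the kernel market of Waggoner, Frongillo and Abernethy. In a suitable basis, changing one trade shifts a single standard normal variable and leaves all other randomness untouched. The proof therefore needs no composition theorem, no multivariate Gaussian mechanism, and no theorem on privately releasing functions.

We recover the published price sensitivity, constant included, for $T\ge17$ traders. Doubling the noise extends this to $T\ge3$ when there are at least two labels. We make explicit four conditions that the published statement omits: the noise is scaled for $\lceil\log_2T\rceil$ releases, $\epsilon\le\lceil\log_2T\rceil$, the kernel is bounded by the squared trade size, and accuracy concerns queries fixed in advance. Examples show that none of the four can simply be dropped, and that with the original noise the statement fails at $T=16$.

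## 1 Introduction

A market that buys data has to quote prices, and those prices carry information about the data already sold. Waggoner, Frongillo and Abernethy [12] address this in a market whose trades are functions in a reproducing kernel Hilbert space (RKHS), by adding Gaussian processes to partial sums of the trades. Their main result, Theorem 2 of [12], asserts two properties:

1. The market is *private*: its whole price history is $(\epsilon,\delta)$-differentially private in each trade.
2. The market is *accurate*: with probability $1-\gamma$, all quoted prices are within $\alpha$ of their noiseless values, provided that prices respond slowly enough to trades.

Accuracy is a union bound. The work lies in privacy, because the noise is infinite-dimensional and each trade enters several partial sums. The route laid out in [12] combines the continual observation technique [2, 4] with a theorem of Hall, Rinaldo and Wasserman [7], applied to each partial sum. That theorem has three stages of its own: a Gaussian mechanism for general covariance matrices, a bound on inverse Gram matrices in terms of the RKHS norm, and a limiting argument from finite sets of points to whole functions.

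Later work shortens parts of this route. For streams of numbers or vectors, it is now standard to account for all the partial sums together, at a cost of $\sqrt{\log T}$ in sensitivity [8, 11]. For functions, Mirshani, Reimherr and Slavković [9] replace the limiting argument by densities obtained from the Cameron–Martin theorem. The shortest proof we can assemble from this literature uses the joint accounting and then invokes [7] or [9], so it still rests on an infinite-dimensional privacy theorem.

Our proof removes that dependence. We first fix the two trade sequences to be compared. We then expand the noise of the entire market in an orthonormal basis whose first vector points along their difference. Parseval's identity shows that this is the right noise, and what remains is an inequality on the real line.

The ingredients are classical. Aligning a basis with the difference is how Dwork and Roth [5, Appendix A] treat spherical noise in $\mathbb R^n$. Comparing two shifted normals is the viewpoint of Dong, Roth and Su [3], and the series expansion of a Gaussian process is textbook material [1, Chapter 3]. Our contribution is to align the basis in the Hilbert space of all partial sums, before evaluating anything at a point. Composition, Gram matrices, the extension from finite sets, and densities on function spaces then never arise.

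## 2 A Market with Noisy Prices

We recall the part of [12] that the theorem concerns. Payments play no role in it and are omitted.

### 2.1 The Mechanism

Let $\mathcal Z=\mathcal X\times\mathcal Y$ with $d=|\mathcal Y|$ finite. Let $k$ be a positive semidefinite kernel on $\mathcal Z$ with RKHS $\mathcal F$, and put $\kappa=\sup_z\sqrt{k(z,z)}$. There are $T\ge2$ trades $df^1,\dots,df^T\in\mathcal F$, each of norm at most $\Delta$. The true state is $f^t=f^0+df^1+\dots+df^t$, where $f^0$ is public. As in Section 3.1 of [12], the logarithm is rounded up, and we write
$$L=\lceil\log_2T\rceil .$$

Let $s(t)$ be $t$ with its lowest nonzero binary digit cleared. Define the *block* $B_t=\{s(t)+1,\dots,t\}$ and its sum $b_t=\sum_{i\in B_t}df^i$. The blocks $B_t,B_{s(t)},B_{s(s(t))},\dots$, continued while the index is positive, partition $\{1,\dots,t\}$.

Each $x$ has a convex, twice continuously differentiable cost function $C_x:\mathbb R^d\to\mathbb R$. For any function $f$ on $\mathcal Z$, the price vector $\nabla C_x(f)$ is the gradient of $C_x$ at $(f(x,y))_{y\in\mathcal Y}$.

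---

**Mechanism:** The private market ([12], Mechanism 2) with noise scale $\sigma>0$

---

MARKET draws independent centered Gaussian processes $G_1,\dots,G_T$ with covariance $k$.

**for** $t=1,\dots,T$ **do**

- PARTICIPANT $t$ submits $df^t$.
- MARKET sets $\hat b_t=b_t+\sigma G_t$ and $\hat f^t=f^0+\hat b_t+\hat b_{s(t)}+\hat b_{s(s(t))}+\cdots$.
- MARKET answers each query $x$ with $\nabla C_x(\hat f^t)$, up to $Q$ queries over all rounds.

---

### 2.2 Properties of the Blocks and Prices

**Two counts.** The following facts come from [2, 4].

- *Each $\hat f^t$ uses at most $L$ blocks.* It uses one for each nonzero binary digit of $t$, and $t\le2^L$.
- *Each trade lies in at most $L+1$ blocks.* The size of $B_t$ is the largest power of two dividing $t$. Hence distinct blocks of equal size are disjoint, and all sizes lie in $\{1,2,4,\dots,2^L\}$.

**Price sensitivity.** The parameter $\lambda_C$ bounds the $\ell_1$ operator norm of every Hessian of every $C_x$ [12, 6]. This norm is the largest absolute column sum. A Hessian is symmetric, so its absolute row sums obey the same bound. Integrating along a segment gives
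$$\|\nabla C_x(f)-\nabla C_x(g)\|_\infty\le\lambda_C\max_y|f(x,y)-g(x,y)|.\tag{1}$$

## 3 Proving Privacy and Accuracy

We will show that the market could safely publish all of $\hat b=(\hat b_1,\dots,\hat b_T)$. Although one trade affects several of these functions, it moves the tuple in only one direction, and only the noise in that direction matters.

### 3.1 The Definition and Two Tools

View $b$, $\hat b$ and $G=(G_1,\dots,G_T)$ as real functions on $W=\{1,\dots,T\}\times\mathcal Z$. As in [7], events belong to the $\sigma$-algebra generated by point evaluations.

Call the market *$(\epsilon,\delta)$-private at distance $D$* if
$$\Pr[\hat b'\in S]\le e^\epsilon\Pr[\hat b\in S]+\delta$$
for every event $S$, whenever $\hat b$ and $\hat b'$ come from trade sequences that differ in one entry, by a function of norm at most $D$. Any two allowed trades are within $2\Delta$ of each other, and any event about the price history is an event about $\hat b$.¹ So privacy at distance $2\Delta$ implies differential privacy as defined in [12]. Distance $\Delta$ covers the withdrawal of a trade.

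Call the market *$(\alpha,\gamma)$-accurate* if, for any $Q$ queries $(t,x)$ fixed in advance, with probability at least $1-\gamma$ they all satisfy $\|\nabla C_x(\hat f^t)-\nabla C_x(f^t)\|_\infty\le\alpha$.

**Tool 1: Any basis generates the noise.** Give $\mathcal F^T$ the inner product $\langle g,h\rangle=\sum_t\langle g_t,h_t\rangle$.

**Lemma 1.** *Let $(e_n)$ be any orthonormal basis of $\mathcal F^T$, and let $(\xi_n)$ be independent standard normals. The process $w\mapsto\sum_n\xi_ne_n(w)$ has the same law as $G$.*

*Proof.* For $w=(t,z)$, let $K_w\in\mathcal F^T$ have $k(z,\cdot)$ in position $t$ and zero elsewhere, so that $e_n(w)=\langle e_n,K_w\rangle$. For $w'=(t',z')$, Parseval's identity gives
$$\sum_ne_n(w)e_n(w')=\langle K_w,K_{w'}\rangle=\mathbf 1[t=t']\,k(z,z').$$
Taking $w'=w$ shows that the series at $w$ has countably many nonzero terms and converges in $L^2$, even if the basis is uncountable. The series therefore defines a centered Gaussian process, and the display says that its covariance is that of $G$. ∎

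**Tool 2: Shifting one normal variable.** One identity supplies the estimates for both privacy and accuracy.

**Lemma 2.** *Let $\xi$ be standard normal, let $a,\nu\ge0$, and let $A\subseteq\mathbb R$ be Borel. Then $\Pr[\xi>a]\le\frac12e^{-a^2/2}$, and*
$$\Pr[\xi+\nu\in A]\le e^{\nu a+\nu^2/2}\Pr[\xi\in A]+\tfrac12e^{-a^2/2}.$$

*Proof.* The normal density satisfies $\varphi(u+r)=e^{-ru-r^2/2}\varphi(u)$. Thus $\varphi(u+a)\le e^{-a^2/2}\varphi(u)$ for $u\ge0$, and integrating gives the first claim. Likewise $\varphi(u)\le e^{\nu a+\nu^2/2}\varphi(u+\nu)$ for $u\le a$. Integrating this over $\{u\le a:u+\nu\in A\}$ and adding $\Pr[\xi>a]$ gives the second. ∎

### 3.2 Results

We first treat an arbitrary noise scale.

**Theorem 1.** *Let $T\ge2$, $a\ge0$, $D>0$ and $\mu=D\sqrt{L+1}/\sigma$.*

*(i) The market is $\big(\mu a+\frac12\mu^2,\ \frac12e^{-a^2/2}\big)$-private at distance $D$.*

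*(ii) If $\kappa<\infty$, the market is $\big(\lambda_C\sigma\kappa a\sqrt L,\ Qd\,e^{-a^2/2}\big)$-accurate.*

*Proof.* (i) Change one trade by $h\ne0$, where $\|h\|\le D$. The tuple $b$ changes by a nonzero $v\in\mathcal F^T$ that equals $h$ in at most $L+1$ positions and is zero elsewhere. Hence $\nu:=\|v\|/\sigma\le\mu$.

Extend $e_0=v/\|v\|$ to an orthonormal basis of $\mathcal F^T$. In the notation of Lemma 1, put $R=\sum_{n\ne0}\xi_ne_n$, which is independent of $\xi_0$. By that lemma, $\hat b$ and $\hat b'$ are distributed respectively as
$$b+\sigma R+\sigma\,\xi_0\,e_0\qquad\text{and}\qquad b+\sigma R+\sigma\,(\xi_0+\nu)\,e_0 .$$
Given an event $S$, condition on $R$ and apply Lemma 2 to the Borel set $A=\{u: b+\sigma R+\sigma ue_0\in S\}$. Averaging over $R$ and using $\nu\le\mu$ proves (i).

(ii) Each error $\hat f^t(x,y)-f^t(x,y)$ is a sum of at most $L$ independent centered normals, each of variance at most $\sigma^2\kappa^2$. By Lemma 2, its absolute value exceeds $\sigma\kappa a\sqrt L$ with probability at most $e^{-a^2/2}$. Take a union bound over the $Q$ queries and $d$ labels, and apply (1). ∎

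The theorem of [12] now follows by substituting parameters. Put
$$\sigma_0=\frac{\Delta L\sqrt{2\ln(2L/\delta)}}{\epsilon},\qquad
\lambda_0=\frac{\alpha\epsilon}{2d\Delta^2\sqrt{\ln\frac{Qd}{\gamma}\,\ln\frac{2L}{\delta}\,L^3}} .$$
Here $\lambda_0$ is the published price sensitivity. The scale $\sigma_0$ is Equation 4 of [12] with parameters $(\epsilon/L,\delta/L)$, which is the calibration that $\lambda_0$ reflects. Using that equation with $(\epsilon,\delta)$ unchanged would not give privacy (Appendix B).

**Theorem 2** ([12], Theorem 2, with its conditions made explicit). *Let $T\ge3$, $0<\epsilon\le L$, $\alpha>0$ and $\delta,\gamma\in(0,1)$. Suppose $\kappa\le\Delta$ and $\lambda_C\le\lambda_0$.*

*(a) With $\sigma=\sigma_0$, the market is $(\alpha,\gamma)$-accurate and $(\epsilon,\delta)$-private at distance $\Delta$. If $T\ge17$, it is $(\epsilon,\delta)$-private at distance $2\Delta$.*

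*(b) With $\sigma=2\sigma_0$ and $d\ge2$, the market is $(\alpha,\gamma)$-accurate and $(\epsilon,\delta)$-private at distance $2\Delta$.*

Appendix A carries out the substitution. The condition $\epsilon\le L$ is also needed on the original route, since [7] assumes a privacy parameter of at most 1 for each release. The condition $\kappa\le\Delta$ holds whenever the unit trades $k(z,\cdot)$ are allowed.

**A larger price sensitivity.** A different substitution removes both conditions, along with the leading factor $d$ and a factor of order $\sqrt L$. The resulting dependence on $T$ is the familiar one for Gaussian noise on a binary tree [8, 11].

**Corollary 1.** *Let $T\ge2$, $\epsilon,\alpha>0$, $\delta,\gamma\in(0,1)$ and $0<\kappa<\infty$. The market is $(\alpha,\gamma)$-accurate and $(\epsilon,\delta)$-private at distance $2\Delta$ if*
$$\sigma=\frac{2\Delta}{\epsilon}\sqrt{(L+1)\big(\epsilon+2\ln\tfrac1\delta\big)}\qquad\text{and}\qquad\lambda_C\le\frac{\alpha}{\sigma\kappa\sqrt{2L\ln(Qd/\gamma)}}.$$

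**Traders who react to prices.** Trader $j$ stays protected if the others choose their trades as measurable functions of earlier prices. Let $Y$ be the tuple that would be released if all other trades were zero. Then $\hat b_t=Y_t+\sum_{i\in B_t\setminus\{j\}}df^i$. By induction on $t$, the whole interaction is a function of $Y$, and this function does not depend on $df^j$. Theorem 1(i) applies to $Y$, and hence to the interaction.

## Discussion

The proof uses two counts of blocks, Parseval's identity, and one identity for the normal density. Three pieces of the earlier analyses have dropped out:

- **Composition.** All partial sums form one vector, whose change is measured by the Pythagorean theorem.
- **Covariance matrices.** The privacy argument never restricts to a finite set of queries, so there is no Gram matrix to invert or bound. Degenerate kernels need no separate treatment.
- **Infinite-dimensional privacy theorems.** Conditioning on $R$ handles every event at once, without extension from cylinder sets or the Cameron–Martin theorem.

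Accuracy under adaptive queries fails for general kernels at the published price sensitivity. It would be useful to know the best price sensitivity for such queries under particular kernels.

## Footnotes

¹ This includes adaptively chosen queries whenever the history is a measurable function of $\hat b$. That is automatic if queries are finitely encoded, since they then range over a countable set.

## References

[1] R. Adler and J. Taylor. *Random Fields and Geometry*. Springer, 2007.

[2] T-H. H. Chan, E. Shi, and D. Song. Private and continual release of statistics. *ACM Transactions on Information and System Security*, 14(3), 2011.

[3] J. Dong, A. Roth, and W. Su. Gaussian differential privacy. *Journal of the Royal Statistical Society, Series B*, 84(1), 2022.

[4] C. Dwork, M. Naor, T. Pitassi, and G. Rothblum. Differential privacy under continual observation. *STOC*, 2010.

[5] C. Dwork and A. Roth. The algorithmic foundations of differential privacy. *Foundations and Trends in Theoretical Computer Science*, 9(3–4), 2014.

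[6] R. Frongillo and B. Waggoner. Bounded-loss private prediction markets. *NeurIPS*, 2018.

[7] R. Hall, A. Rinaldo, and L. Wasserman. Differential privacy for functions and functional data. *Journal of Machine Learning Research*, 14:703–727, 2013.

[8] P. Jain, S. Raskhodnikova, S. Sivakumar, and A. Smith. The price of differential privacy under continual observation. arXiv:2112.00828, 2021.

[9] A. Mirshani, M. Reimherr, and A. Slavković. Formal privacy for functional data with Gaussian perturbations. *ICML*, 2019.

[10] A. Nikolov and H. Tang. Private online release of adaptive linear queries. arXiv:2611.05602, 2026.

[11] R. Pagh and S. Sejer. A fast Gaussian mechanism under continual observation, with applications. arXiv:2606.11760, 2026.

[12] B. Waggoner, R. Frongillo, and J. Abernethy. A market framework for eliciting private data. *NIPS*, 2015.

## A Substituting the Parameters

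*Proof of Theorem 2.* For accuracy, take $a=\sqrt{2\ln(Qd/\gamma)}$ in Theorem 1(ii). The failure probability is at most $\gamma$, and $\lambda_0\sigma_0\Delta a\sqrt L=\alpha/d$. So the error is at most $\alpha/d$ in (a), and at most $2\alpha/d\le\alpha$ in (b).

For privacy, put $c=\epsilon/\mu$ and $a=c-\epsilon/(2c)$. Then
$$\mu a+\tfrac12\mu^2=\epsilon,\qquad a^2\ge c^2-\epsilon,\qquad a\ge0\ \text{ whenever }c^2\ge\epsilon/2.\tag{2}$$
We have $c^2=2\rho\ln(2L/\delta)$, where

- $\rho=\frac{L^2}{L+1}$ and $L\ge2$, if $(\sigma,D)$ is $(\sigma_0,\Delta)$ or $(2\sigma_0,2\Delta)$;
- $\rho=\frac{L^2}{4(L+1)}$ and $L\ge5$, if $(\sigma,D)=(\sigma_0,2\Delta)$ and $T\ge17$.

In both cases $\rho\ge1$ and $2\rho\ln(2L)\ge\frac{L^2}{L+1}\ge L-1$, where the second case uses $\ln10>2$. Therefore
$$c^2\ge2\ln(1/\delta)+L-1 .$$
Since $L-1\ge L/2\ge\epsilon/2$, (2) gives $a\ge0$. Since $\epsilon\le L$, it also gives $a^2\ge2\ln(1/\delta)-1$. Hence $\frac12e^{-a^2/2}\le\frac{\sqrt e}{2}\delta<\delta$, and Theorem 1(i) applies. ∎

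*Proof of Corollary 1.* Accuracy is Theorem 1(ii) with $a=\sqrt{2\ln(Qd/\gamma)}$. For privacy, $c^2=\epsilon+2\ln(1/\delta)$, so (2) gives $a\ge\sqrt{2\ln(1/\delta)}$, and Theorem 1(i) applies. ∎

## B Why Conditions Are Needed

These examples are not used in the proofs. Let $\mathcal X$ be the unit sphere in $\mathbb R^n$, and take
$$k\big((x,y),(x',y')\big)=\kappa^2\langle x,x'\rangle\mathbf 1[y=y'],\qquad C_x(u)=\tfrac12\lambda_0\|u\|_2^2,\qquad f^0=0 .$$
The quoted prices are then $\lambda_0\hat f^t(x,y)$.

**The noise scale and the ranges of $\epsilon$ and $T$.** Fix $z=(x,y)$, let $df^1=\pm\Delta k(z,\cdot)/\kappa$, and let all other trades be zero. Query $x$ at the $m=\lfloor\log_2T\rfloor+1$ times $1,2,4,\dots$. This reveals $m$ independent normals with mean $\pm\Delta\kappa$ and variance $\sigma^2\kappa^2$. After an affine rescaling, their sum is distributed as $\xi$ or $\xi+\nu$, where $\nu=2\Delta\sqrt m/\sigma$.

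On $[\epsilon/\nu+\nu/2+1,\infty)$, the second density is at least $e^{\epsilon+\nu}$ times the first. So differential privacy requires
$$\delta\ge(1-e^{-\nu})\Pr[\xi\ge\epsilon/\nu-\nu/2+1].$$
This fails in each of the following regimes, with the other parameters fixed:

- If $\sigma$ does not depend on $T$ and $T\to\infty$ (with $Q\ge m$), the right side tends to 1.
- If $\sigma=\sigma_0$ and $\epsilon\to\infty$, it again tends to 1.
- If $\sigma=\sigma_0$, $T=16$ and $\delta\to0$, then $\epsilon^2/(2\nu^2)=\frac45\ln(8/\delta)$, so the right side is $\delta^{4/5+o(1)}$.
- If $\sigma=2\sigma_0$, $T=2$ and $\delta\to0$, then $\epsilon^2/(2\nu^2)=\frac12\ln(2/\delta)$, so the right side is $\delta^{1/2+o(1)}$.

**The size of the kernel.** With $\sigma=\sigma_0$, a price error at time 1 is normal with standard deviation $\lambda_0\sigma_0\kappa$. Neither $\lambda_0$ nor $\sigma_0$ depends on $\kappa$, so accuracy fails as $\kappa\to\infty$.

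**Adaptive queries.** Let $\kappa=\Delta$, $\sigma=\sigma_0$ and $Q=n+1$, with all trades zero. For a fixed label $y$ we can write $G_1(x,y)=\kappa\langle g,x\rangle$, with $g$ standard normal in $\mathbb R^n$. Querying the $n$ coordinate vectors at time 1 reveals $g$. The final query $g/\|g\|$ then has error at least
$$\lambda_0\sigma_0\Delta\|g\|=\frac{\alpha\|g\|}{d\sqrt{2L\ln(Qd/\gamma)}},$$
which tends to infinity in probability as $n\to\infty$. The failure of error bounds for correlated noise under adaptive queries is also discussed in [10].
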